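\documentclass[12pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb,natbib}
\newcommand{\mI}{\mathbb I}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\noindent{\sffamily\bfseries\Large A half-power rule for sample allocation in optimal multiple testing of two normal means}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
How does the power of the optimal multiple testing procedure change with the design of the trial, if the procedure is optimized anew for each design? We study this question for two one-sided normal hypotheses with known variance and equal planned effects, tested in disjoint cohorts or against a common control. Procedures are weakly monotone and control the family-wise error rate strongly at level $\alpha<1/2$. We prove a half-power rule: if some design of the given total size has average power at least $1/2$ when both null hypotheses are false, then every optimal design gives the two hypotheses equal sample sizes. No smaller constant works for all $\alpha$.

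For disjoint cohorts we obtain more. The rule holds with constant $(1+\alpha)/2$ when exactly one null hypothesis, chosen at random, is false. When both are false, the optimal share of the smaller cohort is positive and non-decreasing in the total sample size, and it equals $1/2$ beyond a finite threshold. For small $\alpha$ it jumps. Yet the equal split is always the riskiest one, with the largest probability of no discovery. For a common control, $\alpha\le0.05$ and attainable average power at least $1/2$, the optimal control arm is strictly between $\sqrt2$ and $2$ times a treatment arm. This departs from the square-root rule in the direction opposite to that for Dunnett's single-step test.
\end{abstract}

\section{Introduction}

A researcher who plans a trial with two hypotheses makes two decisions before any data are seen: how to divide the patients, and which multiple testing procedure to use. The decisions interact. Moving patients towards one hypothesis changes the best way to spend the Type I error, and the gain from this adjustment can make an unequal split preferable even when the two hypotheses look exactly alike.

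One approach in the literature fixes the procedure and optimizes the design. For comparisons with a control it includes the square-root rule of \cite{Dunnett55}, the tables of \cite{Bechhofer83}, and the calculations of \cite{Hayter91} for step-down procedures. \cite{Futschik05} study how many hypotheses should share a limited number of observations, and show that testing fewer can yield more discoveries.

A second approach fixes the design and seeks the optimal multiple testing (OMT) procedure \citep{Bittman09,Rosenblum14,Rosset22}. \cite{Heller23} showed that for two hypotheses, and objectives with monotone scores, the best weakly monotone procedure is obtained by thresholding the score. Later work addresses more hypotheses \citep{Karmakar25,Dubey26} and minimax regret for two correlated statistics \citep{Li26}, again for a given experiment.

A third approach optimizes both. \cite{Rosenblum20} do so by linear programming for two-stage enrichment designs, and \cite{Heller23} compare sample splits numerically. The only analytic result that we know about the best split for the OMT procedure is in Appendix C of the latter paper: the probability of at least one discovery is largest when a single cohort receives all the patients.

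We ask about the shape of the OMT power as a function of the design. Does balance protect against a trial with no discovery? Can the optimal split move away from balance as the budget grows? Can one tell from the power alone that the equal split is exactly optimal? In \S~\ref{sec-elements} we formulate the problem. In \S~\ref{sec-main} we differentiate the OMT power with respect to the design in closed form, and answer these questions. In \S~\ref{sec-control} we consider the size of a common control arm. In \S~\ref{sec-APEX} we apply the results to the example below, and \S~\ref{sec-discuss} describes their limits.

\subsection{Motivating example: dividing patients between two cohorts}\label{subsec-example}

\citet[Table 3]{Heller23} use the planning values of the APEX trial, an event rate of 7.5\% under control and a relative reduction of 35\%, in two disjoint cohorts with $\alpha=0.025$. They compare giving one cohort a half or a quarter of the $N$ patients. At $N=4800$ the equal split has the higher average power, but the lower probability of at least one discovery. At $N=600$ the unequal split is better on both counts. They suggest that, except for the probability of at least one discovery, the equal split is preferable at the power levels usual in clinical trials. Our results explain these comparisons and extend them to all splits.

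\section{The elements of the design problem}\label{sec-elements}

The test statistics $(X_1,X_2)$ are bivariate normal with mean $\vartheta\in\mathbb R^2$, unit variances and known correlation $\rho$. The null hypotheses are $H_i:\vartheta_i\le0$. Throughout, $0<\alpha<1/2$, $z_\alpha=\Phi^{-1}(1-\alpha)$ and $z=z_\alpha$. We write $\phi$ for the standard normal density and $\mP_0$ for the law at $\vartheta=0$.

\subsection{The designs}

Both hypotheses have the same planned standardized effect $\delta>0$, which gives $X_i$ the planned mean $\theta_i$. Sample sizes are positive real numbers with total $N$.
\begin{enumerate}
\item \emph{Two cohorts.} Here $n_1+n_2=N$, $\rho=0$ and $\theta_i=\delta\sqrt{n_i}$.
\item \emph{A common control.} Here $n_0+n_1+n_2=N$ and the responses have unit variance. In terms of the arm means, $X_i=(\bar Y_i-\bar Y_0)(1/n_i+1/n_0)^{-1/2}$, so $\theta_i=\delta(1/n_i+1/n_0)^{-1/2}$.
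\end{enumerate}
The \emph{split} is $r=n_2/(n_1+n_2)$. By symmetry we take $0<r\le1/2$, so that $\theta_1\ge\theta_2$.

\subsection{The constraints and the restrictions on the decision rule}

A procedure is a pair $D=(D_1,D_2)$ of rejection indicators, and $R=D_1+D_2$. We require strong control of the family-wise error rate (FWER): at every $\vartheta$, the probability of rejecting a true null hypothesis is at most $\alpha$. Following \cite{Heller23}, $D$ is \emph{weakly monotone} if each $D_i$ is non-decreasing in $X_1$ and $X_2$, and \emph{marginally nominal} if $D_i=0$ whenever $X_i<z$.

Under FWER control the first property implies the second, by the argument of their Lemma 3.1. Indeed, if $D_1(x_1,x_2)=1$ with $x_1<z$, then the FWER at $(0,\vartheta_2)$ is at least $\mP_\vartheta(X_1\ge x_1,X_2\ge x_2)$, which exceeds $\alpha$ for large $\vartheta_2$. Conversely, a procedure with both properties controls the FWER as soon as $\mP_0(R\ge1)\le\alpha$.

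We optimize over all marginally nominal procedures with strong FWER control. The solutions will be weakly monotone, so every result holds under either restriction.

\subsection{The power objectives and the optimization problem}

We use the three basic objectives of \cite{Heller23}:
\begin{gather*}
\Pi_{avg}=\tfrac12\mE_{(\theta_1,\theta_2)}R,\qquad \Pi_{any}=\mP_{(\theta_1,\theta_2)}(R\ge1),\\
\Pi_1=\tfrac12\left\{\mP_{(\theta_1,0)}(D_1=1)+\mP_{(0,\theta_2)}(D_2=1)\right\}.
\end{gather*}
Let $V_{avg}$, $V_{any}$ and $V_1$ be their maxima over procedures at a given design. The design problem is to maximize these over the sample sizes, for a given $N$.

\section{The optimal split}\label{sec-main}

\subsection{The OMT power as a function of the design}\label{subsec-formula}

Both designs can be written in the form
\begin{equation}\label{eq-canon}
X_1=S\cos\omega_1-W\sin\omega_1,\qquad X_2=S\cos\omega_2+W\sin\omega_2,
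\end{equation}
where $S$ and $W$ are independent normals with unit variance. Their means are $(0,0)$ under $\mP_0$ and $(\mu,0)$, $\mu>0$, under the planned alternative. Thus $\theta_i=\mu\cos\omega_i$ and $\rho=\cos(\omega_1+\omega_2)$. The angles lie in $(0,\pi/2)$ and satisfy
\begin{equation}\label{eq-angles}
\tan\omega_1=\kappa\sqrt{r/(1-r)},\qquad \tan\omega_2=\kappa\sqrt{(1-r)/r}.
\end{equation}
For two cohorts, $S=\sqrt{1-r}\,X_1+\sqrt r\,X_2$, $\kappa=1$ and $\mu=\delta\sqrt N$. For a common control, $S$ and $W$ are the standardized versions of $(1-r)\bar Y_1+r\bar Y_2-\bar Y_0$ and $\bar Y_2-\bar Y_1$, and
\begin{equation}\label{eq-kappa}
\kappa^2=n_0/N,\qquad \mu^2=\delta^2N\kappa^2(1-\kappa^2).
\end{equation}
In both designs the split affects the angles but not $\mu$.

For the rest of this subsection we allow any $0<\omega_1\le\omega_2$ with $\omega_1+\omega_2<\pi$. Put
\begin{gather*}
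\psi=\frac{\omega_1+\omega_2}2,\qquad \chi=\frac{\omega_2-\omega_1}2,\qquad s_-=z\,\frac{\cos\psi}{\cos\chi},\qquad s_+=z\,\frac{\cos\chi}{\cos\psi},\\
b_i(s)=\frac{s-z\cos\omega_i}{\sin\omega_i},\qquad h(s)=\phi(b_2(s))-\phi(b_1(s)).
\end{gather*}
Then $s_-<z<s_+$, and the addition formulas give
\begin{equation}\label{eq-b}
b_2(s_-)=-b_1(s_-)=z\tan\chi,\qquad b_1(s_+)=b_2(s_+)=z\tan\psi.
\end{equation}
If $\omega_1<\omega_2$ then $\sin\omega_1<\sin\omega_2$, so $b_1^2-b_2^2$ is a strictly convex quadratic with roots $s_\pm$. In that case
\begin{equation}\label{eq-sign}
h<0\ \text{ on }(s_-,s_+),\qquad h>0\ \text{ on }(s_+,\infty).
\end{equation}
Let $J=\mI(X_1>z)+\mI(X_2>z)$. The statistic $S=(X_1\sin\omega_2+X_2\sin\omega_1)/\sin2\psi$ has positive coefficients and equals $s_+$ at $(z,z)$. Hence
\begin{equation}\label{eq-corner}
\{J=2\}\subseteq\{S>s_+\}\subseteq\{J\ge1\}.
\end{equation}
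Define $\tau$ by $\mP_0(S>\tau,J\ge1)=\alpha$, and consider the procedure
\begin{equation}\label{eq-OMT}
D_i^*=\mI(X_i>z)\,\mI(S>\tau),\qquad i=1,2.
\end{equation}
This is the OMT procedure of \cite{Heller23} for $\Pi_{any}$. For $\omega_1=\omega_2$ it is the consonant sum test of \cite{Bittman09}. We need two lemmas, which are proved in the Appendix.

\begin{lemma}\label{lem-tau}
We have $s_-<\tau<z$. For every $\mu>0$, procedure \eqref{eq-OMT} maximizes both $\mP(R\ge1)$ and $\mP(R=2)$ at the planned alternative. It therefore attains $V_{any}$ and $V_{avg}$.
\end{lemma}

This accounts for the agreement of the two OMT procedures reported in Tables 2 and 4 of \cite{Heller23}. Next, put
\begin{gather*}
q=\mP_0(J=2),\qquad U(s)=\mE_0\{J\,\mI(S>s)\},\qquad M(s)=\min\{\alpha+q,U(s)\},\\
\ell(s)=e^{\mu s-\mu^2/2},\qquad C=\ell(\tau)\phi(z)\phi(z\tan\psi),\qquad I_i(t)=\phi(z)\int_t^\infty\ell(s)\phi(b_i(s))\,ds.
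\end{gather*}
Completing the square gives
\begin{align}
\phi(z)\ell(s)\phi(b_i(s))&=\phi(z-\theta_i)\,\phi(b_i(s)-\mu\sin\omega_i),\label{eq-square}\\
I_i(t)&=\sin\omega_i\;\phi(z-\theta_i)\,\Phi(\mu\sin\omega_i-b_i(t)).\label{eq-I}
\end{align}

\begin{lemma}\label{lem-deriv}
The optimal expected number of discoveries $T=2V_{avg}$ is a continuously differentiable function of $(\mu,\omega_1,\omega_2)$, and
\begin{equation}\label{eq-deriv}
T=\mu\int_{-\infty}^\infty\ell(s)M(s)\,ds,\qquad \frac{\partial T}{\partial\omega_i}=-C-\mu I_i(\tau).
\end{equation}
Moreover, $U(\tau)=\alpha+q$ and $\partial U(s)/\partial\omega_i=-\phi(z)\phi(b_i(s))$.
\end{lemma}

\subsection{The half-power rule}

\begin{theorem}\label{thm-half}
Fix $N$ in the cohort design, or $N$ and $n_0$ in the common control design. If $V_{avg}(r_0)\ge1/2$, then $V_{avg}$ is strictly increasing on $[r_0,1/2]$. In particular, if some split attains average power at least $1/2$, then $r=1/2$ is the unique optimal split.
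\end{theorem}

\begin{proof}
Let $r<1/2$ satisfy $V_{avg}(r)\ge1/2$. We show that $dT/dr>0$. Since the procedure is marginally nominal, $1\le T\le\Phi(\theta_1-z)+\Phi(\theta_2-z)$, and so
\begin{equation}\label{eq-sum}
\theta_1+\theta_2\ge2z.
\end{equation}
By \eqref{eq-angles} and \eqref{eq-deriv},
\[
4r(1-r)\frac{dT}{dr}=\sin2\omega_2\,\{C+\mu I_2(\tau)\}-\sin2\omega_1\,\{C+\mu I_1(\tau)\}.
\]
Here $\sin2\omega_1>0$ and $\sin2\omega_2-\sin2\omega_1=2\rho\sin2\chi\ge0$. It is therefore enough to show that $I_2(\tau)>I_1(\tau)$.

We have $I_2(t)-I_1(t)=\phi(z)\int_t^\infty\ell h$, and $h<0$ on $(s_-,\tau)$ by \eqref{eq-sign} and Lemma \ref{lem-tau}. Thus we may replace the implicit threshold $\tau$ by the less favorable, explicit value $s_-$. By \eqref{eq-b} and \eqref{eq-I},
\[
\frac{I_2(s_-)}{I_1(s_-)}=\frac{\sin\omega_2}{\sin\omega_1}\times e^{(\theta_1-\theta_2)(\theta_1+\theta_2-2z)/2}\times\frac{\Phi(\mu\sin\omega_2-z\tan\chi)}{\Phi(\mu\sin\omega_1+z\tan\chi)}.
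\]
The first factor exceeds one, and the second is at least one by \eqref{eq-sum}. In the third, the upper argument minus the lower one is
\[
2\mu\cos\psi\sin\chi-2z\tan\chi=(\theta_1+\theta_2-2z)\tan\chi\ge0.
\]
Hence $dT/dr>0$.

Now let $r_0<r_1\le1/2$. The maximum of the continuous function $V_{avg}$ on $[r_0,r_1]$ is at least $1/2$, so it can be attained only at $r_1$. This gives strict monotonicity, and uniqueness follows.
\end{proof}

\begin{remark}
For any target $\Pi_{avg}\ge1/2$, the smallest trial that meets the target thus uses an equal split, and the test of \cite{Bittman09} is optimal for it. The power of a weakly monotone procedure is non-decreasing in both means. The same conclusion therefore holds if the target must be met whenever both effects are at least $\delta$.
\end{remark}

For $\Pi_1$ the OMT procedure depends on the effect size and its boundary may be curved, so a different argument is needed.

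\begin{theorem}\label{thm-one}
Fix $N$ in the cohort design. If $V_1(r_0)\ge(1+\alpha)/2$, then $V_1$ is strictly increasing on $[r_0,1/2]$, and $r=1/2$ is the unique optimal split for $\Pi_1$.
\end{theorem}

\begin{proof}
The class of allowed procedures does not depend on $r$, and their powers are equicontinuous in $r$, so $V_1$ is continuous. Let $r<1/2$ satisfy $V_1(r)\ge(1+\alpha)/2$. We show that the power of the procedure that is optimal at $r$, with that procedure held fixed, has a positive derivative in $r$. Then $V_1(r')>V_1(r)$ for $r'$ slightly above $r$, and the proof ends as for Theorem \ref{thm-half}.

Let $\ell_i(x)=e^{\theta_ix-\theta_i^2/2}$ and $g_i(x)=\ell_i(x)\mI(x>z)$. Every allowed procedure satisfies
\[
2\Pi_1\le\mE_0[\{g_1(X_1)+g_2(X_2)\}\mI(R\ge1)].
\]
By the Neyman--Pearson argument of \citet[Theorem 3.1]{Heller23}, the optimum is the weakly monotone procedure $D_i=\mI(X_i>z)\,\mI\{g_1(X_1)+g_2(X_2)>t\}$, where $t>0$ gives $\mP_0(R\ge1)=\alpha$. When the other statistic $X_j$ equals $x$, it rejects $H_i$ if and only if $\log\ell_i(X_i)>u_i(x)$, where
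\[
u_i(x)=\log\max\{\ell_i(z),\,t-g_j(x)\}.
\]
The conditional power is $\Phi(\xi_i(x))$, with $\xi_i(x)=\theta_i/2-u_i(x)/\theta_i$. Since $d\theta_1/dr=-\mu^2/(2\theta_1)$ and $d\theta_2/dr=\mu^2/(2\theta_2)$, this fixed procedure has
\begin{align*}
2\Pi_1&=\int\{\Phi(\xi_1(x))+\Phi(\xi_2(x))\}\phi(x)\,dx,\\
\frac{d\Pi_1}{dr}&=\frac{\mu^2}4\int\left\{\frac{\phi(\xi_2(x))}{\theta_2}-\frac{\phi(\xi_1(x))}{\theta_1}\right\}\phi(x)\,dx.
\end{align*}
As $\theta_2<\theta_1$, it suffices to prove that $|\xi_2(x)|\le\xi_1(x)$ for all $x$.

Each $\xi_i$ is non-decreasing, and is constant on $x\le z$. If $\xi_1+\xi_2$ were negative there, we would have $2\Pi_1<(1-\alpha)+2\alpha$, contrary to the assumption. Hence $\xi_1+\xi_2\ge0$ everywhere. On $x\le z$ we also have $\xi_i\le\theta_i-z$ and $\xi_i\le\theta_i/2-(\log t)/\theta_i$. Summing each bound over $i$, and writing $\bar\theta=(\theta_1+\theta_2)/2$, we obtain
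\[
\bar\theta\ge z,\qquad t\le e^{\theta_1\theta_2/2}=\ell_1(\bar\theta)=\ell_2(\bar\theta).
\]

It remains to show that $\xi_1\ge\xi_2$. If $x>\bar\theta$, then $g_1(x)$ and $g_2(x)$ both exceed $t$, so $\xi_i(x)=\theta_i-z$ and the claim holds. Suppose that $x\le\bar\theta$. Since $\ell_1\le\ell_2$ on $(-\infty,\bar\theta]$, we have $\ell_1(z)\le\ell_2(z)$ and $g_1(x)\le g_2(x)$. Thus $u_1(x)\le u_2(x)$. Also $u_2(x)\ge\log\ell_2(z)>-\theta_1\theta_2/2$. Therefore
\[
\xi_1(x)-\xi_2(x)\ge(\theta_1-\theta_2)\left\{\frac12+\frac{u_2(x)}{\theta_1\theta_2}\right\}>0.\qedhere
\]
\end{proof}

\begin{remark}\label{rem-sharp}
Both constants are sharp as $\alpha\to0$. Take two cohorts with $\mu=\gamma z$, where $1<\gamma<\sqrt2$. Under either objective the equal split has power at most $\Phi((\gamma/\sqrt2-1)z)$, which tends to $0$. Testing only $H_1$ and letting $r\downarrow0$ gives power $\frac12\Phi((\gamma-1)z)$, which tends to $1/2$. Just below half power, the equal split can therefore lose almost all of the attainable power.
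\end{remark}

\subsection{The optimal split at every sample size}

The next theorem makes no assumption on the power. Recall that $\mu=\delta\sqrt N$ for two cohorts.

\begin{theorem}\label{thm-path}
Consider the cohort design, with both null hypotheses false as planned. In parts 3 and 4, optimality refers to $\Pi_{avg}$.
\begin{enumerate}
\item For every $\mu>0$, the probabilities of $R=0$ and of $R=2$ under the OMT procedure \eqref{eq-OMT} are both strictly increasing in $r\in(0,1/2]$. In particular, $V_{any}$ is strictly decreasing.
\item Let $r<r'\le1/2$. If $V_{avg}(r')\ge V_{avg}(r)$ at some $\mu>0$, then $V_{avg}(r')>V_{avg}(r)$ at every larger $\mu$.
\item For every $\mu>0$ an optimal split exists in $(0,1/2]$. If $r$ is optimal at $\mu$ and $r'$ is optimal at $\mu'>\mu$, then $r\le r'$. There is a threshold $\mu^*(\alpha)\in[0,\sqrt2\,z_{\alpha/2}]$ such that $r=1/2$ is uniquely optimal for $\mu>\mu^*$ and is not optimal for $\mu<\mu^*$.
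\item As $\alpha\to0$, $\mu^*/z\to\sqrt2$. For each $\epsilon\in(0,1/4)$ and all sufficiently small $\alpha$, no split in $[\epsilon,1/2-\epsilon]$ is optimal at any $\mu$, and the optimal split jumps over this interval as $\mu$ grows.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $r=\sin^2\omega$, so that $\omega_1=\omega$ and $\omega_2=\pi/2-\omega$. Then $q=\alpha^2$, $b_i(s_+)=z$, and $s_+=z(\cos\omega+\sin\omega)$ is increasing on $(0,\pi/4]$. Lemma \ref{lem-deriv} gives
\begin{equation}\label{eq-cohort}
\frac{dU(s)}{d\omega}=\phi(z)h(s),\qquad \frac{dT}{d\omega}=\mu\{I_2(\tau)-I_1(\tau)\}=\mu\phi(z)\int_\tau^\infty\ell h.
\end{equation}

\emph{Part 1.} By \eqref{eq-corner} and $\tau<s_+$, we have $\mP(R=2)=\Phi(\theta_1-z)\Phi(\theta_2-z)$. Since $d\theta_1/d\omega=-\theta_2$ and $d\theta_2/d\omega=\theta_1$, comparison with \eqref{eq-I} shows that
\[
\frac{d}{d\omega}\mP(R=2)=\mu\{I_2(s_+)-I_1(s_+)\}=\mu\phi(z)\int_{s_+}^\infty\ell h.
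\]
Subtracting this from \eqref{eq-cohort}, the derivative of $\mP(R\ge1)$ is $\mu\phi(z)\int_\tau^{s_+}\ell h$. For $\omega<\pi/4$ the first derivative is positive and the second is negative, by \eqref{eq-sign} and $s_-<\tau<s_+$.

\emph{Part 2.} Let $\omega<\omega'$ correspond to $r<r'$, and let $G=M_{\omega'}-M_\omega$. This function does not depend on $\mu$. We show that it changes sign at most once.

For fixed $s$, $M(s)$ is Lipschitz in the angle. Its derivative is almost everywhere $0$ or $\phi(z)h(s)$, and the second case arises only when $s\ge\tau>s_-$. For $s\ge z$ we always have $M=U$. By \eqref{eq-sign}, it follows that $G(s)\le0$ for $s\le s_+(\omega)$ and $G(s)>0$ for $s\ge s_+(\omega')$. Between these two points,
\[
G'(s)=\phi(s)\{\mE_{0,\omega}(J\mid S=s)-\mE_{0,\omega'}(J\mid S=s)\}\ge0,
\]
because \eqref{eq-corner} gives $J\ge1$ in the first design and $J\le1$ in the second. So there is an $s_0$ with $G\le0$ to its left and $G\ge0$ to its right.

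By \eqref{eq-deriv}, $V_{avg}(r')-V_{avg}(r)$ has the sign of $\int e^{\mu(s-s_0)}G(s)\,ds$. This integral is strictly increasing in $\mu$, which proves the claim. The last step is the classical variation diminishing argument \citep{Karlin68}.

\emph{Part 3.} Since $b_2(\tau)<b_2(s_+)=z$, formula \eqref{eq-I} gives $I_2(\tau)\ge\alpha\cos\omega\,\phi(z-\theta_2)$, whereas $I_1(\tau)\le\phi(0)\sin\omega$. Hence $T$ is increasing near $\omega=0$, and its maximum is attained.

The ordering of the optimal splits follows from single crossing in the usual way \citep{Milgrom94}: if $r'<r$, then part 2 would make $r$ strictly better than $r'$ at $\mu'$. At $\mu=\sqrt2\,z_{\alpha/2}$, Bonferroni's procedure with an equal split has average power $1/2$, so the equal split is optimal by Theorem \ref{thm-half}. Let $\mu^*$ be the infimum of the values of $\mu$ at which it is optimal, and apply part 2.

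\emph{Part 4.} The limit follows from Remark \ref{rem-sharp}, part 3, and $z_{\alpha/2}/z\to1$.

At $\mu=z$, every split $r\ge\epsilon$ has $T\le2\Phi((\sqrt{1-\epsilon}-1)z)$, which tends to $0$. Testing only $H_1$ shows that $\sup_rT\ge1/2$. So for small $\alpha$ all optimal splits are below $\epsilon$ at $\mu=z$, and by part 3 also at every $\mu<z$. For $\mu>\sqrt2\,z_{\alpha/2}$ only $r=1/2$ is optimal.

Finally, let $z\le\mu\le\sqrt2\,z_{\alpha/2}$ and $r\in[\epsilon,1/2-\epsilon]$. There is an $\eta=\eta(\epsilon)>0$ such that, for small $\alpha$, $\theta_1-\theta_2\ge\eta z$ and $\theta_1+\theta_2\le(2-\eta)z$. Also $b_1(\tau)<b_1(z)=z\tan(\omega/2)\le\mu\sin\omega$. By \eqref{eq-I},
\[
I_2(\tau)/I_1(\tau)\le2\epsilon^{-1/2}e^{-\eta^2z^2/2}<1
\]
for small $\alpha$. Thus $dT/d\omega<0$, and $r$ is not optimal.
\end{proof}

Part 1 strengthens the result in Appendix C of \cite{Heller23}, which identifies the best design for $\Pi_{any}$, to an ordering of all designs. It shows that when both planned effects are real, balance is no protection against failure. Each step towards it makes both two discoveries and no discovery more likely.

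\section{The optimal size of a common control}\label{sec-control}

The size of the control arm determines the correlation as well as the means. We first isolate the effect of the correlation. Let $\theta_1=\theta_2=\nu>0$ and $-1<\rho<1$. This is model \eqref{eq-canon} with $\omega_1=\omega_2=\omega$, $\rho=\cos2\omega$ and $\mu=\nu/\cos\omega$. It also covers two endpoints measured on the same patients. Put
\[
x=\frac{z-\tau\cos\omega}{\sin\omega},\qquad \nu_0=\frac{\cos^2\omega}{\sin\omega}\,\frac{\phi(z)\phi(z\tan\omega)}{\phi(\tau)\Phi(-x)}.
\]
These depend only on $\rho$ and $\alpha$.

\begin{prop}\label{prop-corr}
At fixed $\nu$, $\partial V_{avg}/\partial\rho$ has the sign of $\nu_0-\nu$. If $\alpha\le0.05$ and $\rho\le1/2$, then $\nu_0<z$. Consequently, for $\alpha\le0.05$ and $\nu\ge z$, $V_{avg}$ is strictly decreasing in $\rho$ on $(-1,1/2]$.
\end{prop}

\begin{proof}
Write $I=I_1(\tau)$, $b=b_1(\tau)$ and $B=\ell(\tau)\phi(\tau)\Phi(-x)$. We have
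\[
T=2\int_\tau^\infty\Phi\left(\frac{s\cos\omega-z}{\sin\omega}\right)\phi(s-\mu)\,ds.
\]
Differentiate in $\mu$, integrate by parts, and use $\phi(s)\phi((s\cos\omega-z)/\sin\omega)=\phi(z)\phi(b_1(s))$. Together with Lemma \ref{lem-deriv}, this gives
\begin{equation}\label{eq-partials}
\frac{\partial T}{\partial\mu}=2(B+I\cot\omega)>0,\qquad \frac{\partial T}{\partial\omega}\Big|_\mu=-2(C+\mu I)<0.
\end{equation}
At fixed $\nu$ we have $d\mu/d\omega=\mu\tan\omega$. The terms in $I$ cancel, leaving
\begin{equation}\label{eq-fixednu}
\frac{\partial T}{\partial\omega}\Big|_\nu=2(\mu B\tan\omega-C)=2C\left(\frac\nu{\nu_0}-1\right).
\end{equation}
Since $\rho$ decreases in $\omega$, the first claim follows.

Let $\lambda(y)=\phi(y)/\Phi(-y)$, which is increasing. Lemma \ref{lem-tau} gives $z\cos\omega<\tau<z$, so $x<z\sin\omega$ and $0<b<z\tan(\omega/2)$. As $\phi(\tau)\Phi(-x)=\phi(z)\phi(b)/\lambda(x)$,
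\[
\frac{\nu_0}z<\cos^2\omega\times\frac{\lambda(z\sin\omega)}{z\sin\omega}\times\exp\left[-\frac{z^2}2\{\tan^2\omega-\tan^2(\omega/2)\}\right].
\]
Under the stated conditions $z>1.64$ and $\omega\ge\pi/6$. The first factor is at most $3/4$. For $y>0$ we have $\lambda(y)\le(y+\sqrt{y^2+4})/2$ \citep{Birnbaum42}, and $z\sin\omega>0.82$, so the second factor is below $1.82$. The expression in braces increases in $\omega$ and exceeds $0.26$ at $\pi/6$, so the third factor is below $0.71$. The product is below $0.97$.
\end{proof}

\begin{theorem}\label{thm-control}
Let $\alpha\le0.05$, and suppose that some common control design of size $N$ has $V_{avg}\ge1/2$. Then a design maximizing $V_{avg}$ exists, and every such design satisfies
\[
n_1=n_2,\qquad \sqrt2<n_0/n_1<2.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm-half}, a design with $V_{avg}\ge1/2$ and $n_1\ne n_2$ is strictly improved by equalizing $n_1$ and $n_2$. So let $n_1=n_2$. Then
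\[
\frac{n_0}{n_1}=\frac{1-\rho}\rho,\qquad \kappa^2=\tan^2\omega=\frac{1-\rho}{1+\rho},\qquad \nu^2=\delta^2N\frac{\rho(1-\rho)}{1+\rho}.
\]
The condition $V_{avg}\ge1/2$ implies $\nu\ge z$, which confines $\rho$ to a compact subset of $(0,1)$. Hence the maximum is attained, at a point where $dT/d\omega=0$ and $\nu\ge z$. We show that such a point has $1/3<\rho<\sqrt2-1$.

If $\rho\le1/3$, then $\kappa^2\ge1/2$ and \eqref{eq-kappa} gives $d\mu/d\omega\le0$. So $dT/d\omega<0$ by \eqref{eq-partials}.

For the other cases we use \eqref{eq-fixednu} to write
\[
\frac{dT}{d\omega}=\frac{d\nu}{d\omega}\,\frac1{\cos\omega}\frac{\partial T}{\partial\mu}+2C\left(\frac\nu{\nu_0}-1\right),\qquad \frac{d\nu}{d\omega}=\nu\,\frac{\rho^2+2\rho-1}{\rho\sqrt{1-\rho^2}}.
\]
If $\sqrt2-1\le\rho\le1/2$, the first term of $dT/d\omega$ is non-negative, and the second is positive by Proposition \ref{prop-corr}.

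If $\rho>1/2$, then $d\nu/d\omega\ge\nu(\rho+2-1/\rho)>\nu/2>0.82$. Since $\mu\sin\omega=\nu\tan\omega>b$, equations \eqref{eq-I} and \eqref{eq-partials} give
\[
\frac1{\cos\omega}\frac{\partial T}{\partial\mu}>\frac{2I}{\sin\omega}>\phi(z-\nu).
\]
By $\tau<s_+$, \eqref{eq-b} and \eqref{eq-square}, we also have $C\le\phi(z)\ell(s_+)\phi(b_1(s_+))\le\phi(z-\nu)\phi(0)$. As $2\phi(0)<0.8$, it follows that $dT/d\omega>\phi(z-\nu)\{0.82-2\phi(0)\}>0$.
\end{proof}

\begin{remark}
The square-root rule $n_0/n_1=\sqrt2$ maximizes $\nu$. The single-step test of \cite{Dunnett55} has average power $\Phi(\nu-c(\rho))$, where its critical value satisfies $c'(\rho)<0$. For that test, every ratio $n_0/n_1\ge\sqrt2$ is improved by making the control arm smaller. The OMT procedure calls for a ratio above $\sqrt2$ because it pools the two statistics, and pooling is worth more when they are less correlated.
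\end{remark}

\section{The optimal split for the APEX planning values}\label{sec-APEX}

We return to \S~\ref{subsec-example}. In the normal approximation, an equal split gives both statistics the mean $\nu\approx2.673\sqrt{N/4800}$. Bonferroni's procedure has power $\Phi(\nu-z_{0.0125})$, which exceeds $(1+\alpha)/2$ for $N\ge3500$. By Theorems \ref{thm-half} and \ref{thm-one}, the equal split is then the unique optimum for both $\Pi_{avg}$ and $\Pi_1$. By Theorem \ref{thm-path} it is the worst split for $\Pi_{any}$ at every $N$.

For small $N$ we examine the neighborhood of $r=1/2$. By \eqref{eq-I} and \eqref{eq-cohort}, $dT/dr$ has the sign of
\[
\log\frac{\theta_1}{\theta_2}+\frac{(\theta_1-\theta_2)(\theta_1+\theta_2-2z)}2+\log\frac{\Phi(\theta_1-b_2(\tau))}{\Phi(\theta_2-b_1(\tau))},
\]
where $b_2(\tau)-b_1(\tau)=(\cos\omega-\sin\omega)(s_+-\tau)/(\sin\omega\cos\omega)$. Multiplying by $\nu/(\theta_1-\theta_2)$ and letting $r\uparrow1/2$ gives the limit
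\begin{equation}\label{eq-local}
1+\nu(\nu-z)+(\nu-z+y)\frac{\phi(\nu-y)}{\Phi(\nu-y)},\qquad y=\sqrt2\,\tau-z,
\end{equation}
with $\tau$ evaluated at the equal split. When \eqref{eq-local} is negative, the equal split is a strict local minimum of $V_{avg}$.

At $N=600$ we have $\nu\approx0.945$, and Lemma \ref{lem-tau} gives $0<y<0.812$. Then $1+\nu(\nu-z)<0.05$, $\nu-z+y<-0.2$, and the ratio in \eqref{eq-local} exceeds $\phi(\nu)/\Phi(\nu)>0.3$. So \eqref{eq-local} is negative. By Theorem \ref{thm-path} there is a single critical sample size, between 600 and 3500, such that the equal split is optimal for $\Pi_{avg}$ above it and suboptimal below it.

\section{Discussion}\label{sec-discuss}

For two normal hypotheses with equal planned effects, the search over splits and procedures can be omitted whenever the target average power is at least one half. The equal split with the consonant sum test is then exactly optimal among weakly monotone procedures and fixed allocations. Only the size of a common control remains to be chosen, and for $\alpha\le0.05$ Theorem \ref{thm-control} confines it to a short interval.

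We have not determined the optimal split for combined objectives, such as $\frac13\Pi_{any}+\frac23\Pi_1$ in \cite{Heller23}. The optimum of a sum need not be the sum of the optima, and at high power the two terms favor opposite designs. Their suggestion in favor of the equal split is thus proved here for $\Pi_{avg}$ and $\Pi_1$, and remains open for the combination. Unequal planned effects are also outside our theorems, although Lemmas \ref{lem-tau} and \ref{lem-deriv} apply to two cohorts with any positive means.

The constant one half is specific to two hypotheses. With $K$ equal cohorts and common mean $z+c$, for fixed $c$, a marginally nominal procedure has average power at most $\Phi(c)$. Dividing the same patients among $K-1$ cohorts and using Bonferroni's procedure gives average power tending to $1-1/K$ as $\alpha\to0$. A rule for $K$ hypotheses that holds at every $\alpha$ would therefore need a constant of at least $1-1/K$. We do not know whether this constant suffices for $K>2$.

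\appendix

\section{Proof of Lemma \ref{lem-tau}}

We use the identity of \cite{Plackett54}: for a standard bivariate normal pair $(Z_1,Z_2)$, the derivative of $\mP(Z_1>s,Z_2>z)$ with respect to the correlation is the joint density at $(s,z)$. The pair $(S,X_i)$ has correlation $\cos\omega_i$, and its null density at $(s,z)$ is $\phi(z)\phi(b_i(s))/\sin\omega_i$. The pair $(X_1,X_2)$ has correlation $\cos2\psi$, and its null density at $(z,z)$ is $\phi(z)\phi(z\tan\psi)/\sin2\psi$. Hence
\begin{equation}\label{eq-plackett}
\frac{\partial U(s)}{\partial\omega_i}=-\phi(z)\phi(b_i(s)),\qquad \frac{\partial q}{\partial\omega_i}=-\phi(z)\phi(z\tan\psi).
\end{equation}

The function $F(s)=\mP_0(S>s,J\ge1)$ decreases continuously and strictly from $2\alpha-q>\alpha$ to $0$, so $\tau$ is well defined. As $s_+>z$, the event $\{S>z,J=0\}$ has positive probability. Thus $F(z)<\alpha$ and $\tau<z$. By \eqref{eq-corner}, $F=U-q$ on $(-\infty,s_+]$. In particular, $U(\tau)=\alpha+q$.

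For the lower bound, hold $\psi$ fixed and let $\chi$ increase towards $\psi$. The null law of $(X_1,X_2)$ does not change, and neither does $q$. By \eqref{eq-plackett},
\[
\frac{d}{d\chi}U(s_-)=U'(s_-)\frac{ds_-}{d\chi}-\phi(z)h(s_-).
\]
Here $h(s_-)=0$ by \eqref{eq-b}, $U'<0$, and $ds_-/d\chi>0$ for $\chi>0$. So $U(s_-)$ is strictly decreasing in $\chi\in[0,\psi)$. As $\chi\uparrow\psi$ we have $S\to X_1$ and $s_-\to z$, and therefore $U(s_-)\to\alpha+q$. It follows that $U(s_-)>\alpha+q=U(\tau)$, that is, $s_-<\tau$.

Procedure \eqref{eq-OMT} is weakly monotone and marginally nominal, with $\mP_0(R\ge1)=\alpha$, so it controls the FWER. Every allowed procedure has $R\le J$ almost surely and $\mP_0(R\ge1)\le\alpha$. The likelihood ratio of the planned alternative to $\mP_0$ is $\ell(S)$, which increases in $S$. By the Neyman--Pearson lemma, $\{S>\tau,J\ge1\}$ has the largest power among subsets of $\{J\ge1\}$ of null probability at most $\alpha$. Finally, $\mP(R=2)\le\mP(J=2)$, and \eqref{eq-OMT} gives equality by \eqref{eq-corner} and $\tau<s_+$.\qed

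\section{Proof of Lemma \ref{lem-deriv}}

The statements about $U$ were proved in Appendix A. By Lemma \ref{lem-tau} and Fubini's theorem, using $\ell(S)=\mu\int_{-\infty}^S\ell(s)\,ds$,
\[
T=\mE_0\{J\,\mI(S>\tau)\,\ell(S)\}=\mu\int\ell(s)\,U(\max(s,\tau))\,ds=\mu\int\ell(s)M(s)\,ds.
\]
The threshold $\tau$ is a smooth function of the angles, by the implicit function theorem. By \eqref{eq-plackett}, $\partial M(s)/\partial\omega_i$ equals $-\phi(z)\phi(z\tan\psi)$ for $s<\tau$ and $-\phi(z)\phi(b_i(s))$ for $s>\tau$. Both $M$ and these derivatives are bounded and have Gaussian decay as $s\to\infty$, locally uniformly in the angles, while $\ell$ decays exponentially as $s\to-\infty$. We may therefore differentiate under the integral, and the resulting partial derivatives are continuous. Since $\mu\int_{-\infty}^\tau\ell=\ell(\tau)$, we obtain $\partial T/\partial\omega_i=-C-\mu I_i(\tau)$.\qed

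\end{document}
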